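\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Rate-Optimal Robust Observer for a Class of\\ Infinite-Dimensional Vibrating Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Undamped systems of infinitely many oscillators with a bounded finite-dimensional output are studied. The frequencies are assumed to tend to infinity, and each eigenspace to be observable. A Luenberger-type observer with asymptotically stable error is constructed, whose gain is bounded and depends on time and on the measured data. Up to a constant, it matches every regular (for instance, power or logarithmic) convergence rate of any causal observer, linear or not, that is robust to integrable disturbances. The attainable rates are determined by an $L^1$ observability inequality. Under a spectral gap, the best linear observer is found as well, and it can be strictly slower. For frequencies $j^2$ and output coefficients $1/j$, the known rate for smooth initial errors is $t^{-1}$ and the best linear robust rate is $t^{-4/3}$. The new observer gives $t^{-p}$ for all $p<2$, while no robust observer gives $p>2$. An application to a beam with an attached mass is included.
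\end{abstract}

\section{INTRODUCTION}

A flexible structure has infinitely many modes and only a few sensors, so its state has to be reconstructed from the history of the output. The standard tool is Luenberger's observer~\cite{L64}. High modes are barely visible in a bounded output, and the speed of reconstruction becomes the central issue.

A.~Zuyev and J.~Kalosha~\cite{ZK22} considered oscillators with frequencies $\omega_j$ and an output operator $C$ with coefficients $c_j\in\R^r$. They used the constant gain
\begin{equation}\label{old}
F=C^*\Gamma,\qquad \Gamma={\rm diag}(\gamma_1,\dots,\gamma_r)>0 .
\end{equation}
Their Theorem~1 gives asymptotic stability of the error if the frequencies are distinct, $\sum\omega_j^{-2}<\infty$, and observability conditions hold. Related qualitative results go back to~\cite{B78}. The decay rate, left open in~\cite{ZK22}, was treated in~\cite{ZK24}: for a scalar output and uniformly separated frequencies, $|c_j|\gtrsim\omega_j^{-\alpha/2}$ implies the rate $t^{-1/\alpha}$. Much more general estimates for damping of the form~\eqref{old} are derived in~\cite{CPSST} from resolvent bounds, in the spirit of~\cite{BT}. Other constant gains are covered by Sun's pole assignment theorem~\cite{Sun}. For one output and separated frequencies, it requires the eigenvalue shifts divided by $c_j$ to be square summable. Modal decay rates of order $|c_j|$ occur in the dual linear-quadratic problem~\cite{ZT}.

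In the present paper we ask how fast \emph{any} observer for this class can converge. Some restriction is needed: if $\omega_j=j^2$ and all $c_j\ne0$, one period of a noiseless output determines the state. We require robustness to integrable disturbances, which every Lyapunov stable Luenberger observer with a constant bounded gain possesses. No structure is imposed otherwise.

Our main result, Theorem~\ref{main}, replaces~\eqref{old} by a data-dependent gain of norm at most one. Asymptotic stability is obtained under weaker assumptions than in~\cite{ZK22}, with no spectral gap. In addition, this single observer matches every regular rate of every robust observer. Theorem~\ref{linear} gives a barrier for linear, and more generally Lipschitz, observers, and attains it under a gap condition. For beam-type frequencies, Theorem~\ref{beam} shows that the supremum of the decay exponents is doubled in comparison with~\eqref{old}. If, moreover, $|c_j|$ behaves like a power of $j$, the new observer is faster than all linear robust observers, although the plant is linear.

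Several ingredients are borrowed. Fitting a trajectory to the data goes back to Mortensen~\cite{M68}; for its relation to detectability, and for the use of indistinguishable trajectories, see~\cite{SW,KM}. The advantage of nonlinear $\ell^1$ recovery is known in approximation and coding theory~\cite{K77,CT}. Feedbacks that act on growing frequency ranges are used in~\cite{CN}. We also use Lindenstrauss' linearization of Lipschitz maps by averaging~\cite{Li64} and Rudin's fourth moment argument~\cite{R60}.

Section~\ref{s:sys} describes the system and a lower bound for all robust observers. The observer is designed in Section~\ref{s:des} and analyzed in Sections~\ref{s:est} and~\ref{s:stab}. Section~\ref{s:lin} deals with linear observers, and Section~\ref{s:beam} with beams.

\section{INFINITE-DIMENSIONAL SYSTEM WITH DISTURBANCES}\label{s:sys}

In the real Hilbert space $H=\ell^2\times\ell^2$, consider the system
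\begin{equation}\label{sys}
\dot z=Az+Bu+w,\qquad y=Cz+v\in\R^r,
\end{equation}
where
$$
z=\begin{pmatrix}\xi\\ \eta\end{pmatrix},\quad
Az=\begin{pmatrix}\Omega\eta\\-\Omega\xi\end{pmatrix},\quad
\Omega={\rm diag}(\omega_1,\omega_2,\dots),\quad
Cz=\sum_{j=1}^\infty c_j\xi_j,\quad \sum_{j=1}^\infty|c_j|^2<\infty .
$$
Here $A$ has its maximal domain, $B$ is bounded, and the control $u$ and the disturbances $w,v$ are locally integrable. Solutions are understood in the mild sense. For $w=0$, $v=0$, this is the system of~\cite{ZK22}. The operators $e^{tA}$ form a group of isometries, and
\begin{equation}\label{free}
Ce^{tA}x=\sum_j c_j(\xi_j\cos\omega_jt+\eta_j\sin\omega_jt),\qquad x=(\xi,\eta).
\end{equation}

\begin{assumption}\label{a1}
$0<\omega_1\le\omega_2\le\dots$ and $\omega_j\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
For each $\omega$, the vectors $c_j$ with $\omega_j=\omega$ are linearly independent.
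\end{assumption}

Both assumptions follow from those of~\cite[Theorem~1]{ZK22} and are in force throughout. The second one is necessary for a convergent observer, since otherwise a nonzero free motion has zero output.

Let $P_s$ be the orthogonal projection onto the finite-dimensional space $H_s$ of the modes with $\omega_j\le s$, and let $Q_s=I-P_s$. The unit vector of the coordinate $\xi_j$ is denoted by $\phi_j$, and the norm of $L^1(\R)$ by $\|\cdot\|_1$. Constants in $\lesssim$ and $\asymp$ do not depend on the time, the frequency, the indices, or the solution.

An \emph{observer} is any rule that computes $\bar z(t)\in H$ from $\bar z(0)$ and from $u,y$ on $[0,t]$. Its error $e=z-\bar z$ is \emph{asymptotically stable} if, for $w=0$, $v=0$ and all $e(0)\in H$, we have $\|e(t)\|\lesssim\|e(0)\|$ and $e(t)\to0$ as $t\to\infty$.

\begin{definition}
An observer is \emph{robust with rate} $\beta:[0,\infty)\to(0,\infty)$ if there is an $L$ such that
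\begin{equation}\label{rob}
\|e(t)\|\le\beta(t)\|Ae(0)\|+LJ(t),\qquad J(t)=\int_0^t(\|w\|+|v|)\,d\tau,
\end{equation}
for all $t\ge0$, all $u,w,v$, and all initial data with $e(0)\in D(A)$. It \emph{attains the exponent} $p>0$ if this holds with $\beta(t)\lesssim(1+t)^{-p}$. A rate is \emph{regular} if it is nonincreasing, tends to zero, and $\inf_t\beta(2t)/\beta(t)>0$.
\end{definition}

If $F$ is a constant gain and $e^{t(A-FC)}$ is bounded for $t\ge0$, Duhamel's formula gives~\eqref{rob} for the Luenberger observer with $\beta(t)=\|e^{t(A-FC)}A^{-1}\|$. This applies to~\eqref{old}.

Let $\Theta(s)$ be the least constant such that
\begin{equation}\label{theta}
\|z\|_1\le\Theta(s)\big(\|\dot z-Az\|_1+\|Cz\|_1\big)
\end{equation}
for all absolutely continuous $z:\R\to H_s$ with compact support. This is an $L^1$ analogue of the Hautus test. We will compare $\Theta$ with
$$
\sigma_\infty(s)=\max_{\omega_j\le s}|c_j|^{-1},\qquad
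\sigma_2(s)=\Big(\sum_{\omega_j\le s}|c_j|^{-2}\Big)^{1/2}.
$$
All three functions are zero for $s<\omega_1$.

\begin{lemma}\label{l:free}
(a) If $\kappa>0$ and $\int_0^T|Ce^{tA}x|\,dt\ge\kappa\|x\|$ on $H_s$, then $\Theta(s)\le T(1+T\|C\|)/\kappa$. In particular, $\Theta(s)$ is finite.

(b) For $x\in H_s$, we have $\|x\|\le\Theta(s)\limsup_{T\to\infty}T^{-1}\int_0^T|Ce^{tA}x|\,dt$. In particular, $\Theta(s)\ge\sigma_\infty(s)$.
\end{lemma}

\begin{proof}
(a) For $z$ as in~\eqref{theta}, Duhamel's formula gives
$$
\kappa\|z(t)\|\le\int_t^{t+T}\big(|Cz|+T\|C\|\,\|\dot z-Az\|\big)\,d\tau .
$$
We integrate over $t\in\R$. By~\eqref{free} and Assumption~\ref{a2}, $\int_0^1|Ce^{tA}x|\,dt$ is a norm on $H_s$, so some $\kappa>0$ exists.

(b) Take $z=\chi(t)e^{tA}x$, where $\chi$ is the trapezoidal function equal to $1$ on $[0,T]$ and to $0$ outside $[-1,T+1]$. Then
$$
T\|x\|\le\Theta(s)\Big(\int_0^T|Ce^{tA}x|\,dt+2(1+\|C\|)\|x\|\Big).
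$$
Divide by $T$ and let $T\to\infty$. The last assertion corresponds to $x=\phi_j$.
\end{proof}

\begin{lemma}\label{l:low}
If an observer satisfies~\eqref{rob} and $\beta(t)\le1/(2s)$, then $\Theta(s)\le2Lt$.
\end{lemma}

\begin{proof}
The data $\bar z(0)=0$, $u=0$, $y=0$ produce $\bar z(t)=0$, by~\eqref{rob} for the zero solution. Let $z$ be as in~\eqref{theta}. Each shift $z(\tau+\cdot)$ generates the same data if we take $w=\dot z-Az$ and $v=-Cz$. Hence
$$
\|z(\tau+t)\|\le\tfrac12\|z(\tau)\|+L\int_\tau^{\tau+t}\big(\|\dot z-Az\|+|Cz|\big).
$$
Integration over $\tau\in\R$ gives~\eqref{theta} with the constant $2Lt$.
\end{proof}

\section{OBSERVER DESIGN}\label{s:des}

We keep the Luenberger form
\begin{equation}\label{obs}
\dot{\bar z}=A\bar z+Bu+F(t)\nu(t),\qquad \nu=y-C\bar z,
\end{equation}
so that
\begin{equation}\label{err}
\dot e=Ae+w-F(t)\nu,\qquad \nu=Ce+v .
\end{equation}
The gain is computed in cycles. A cycle with parameters $(s,T)$ has length $2T$ and two phases. In its description, time is counted from the start of the cycle.

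\emph{Fitting phase, $0\le t<T$.} We set $F(t)=0$ and record $\nu$. For $(\zeta_0,f)\in H\times L^1(0,T;H)$, let $\dot\zeta=A\zeta+f$, $\zeta(0)=\zeta_0$, and
$$
{\cal V}(\zeta_0,f)=\|\zeta_0\|+\int_0^T\big(\|f\|+|\nu-C\zeta|\big)\,dt .
$$
We choose a pair with ${\cal V}\le2\inf{\cal V}$ and put
\begin{equation}\label{d}
d=\frac1T\int_0^Te^{-tA}P_s\zeta(t)\,dt\in H_s .
\end{equation}
If $\nu=0$ a.e., the zero pair is chosen. Otherwise $\inf{\cal V}>0$, because $\int_0^T|\nu|\le(1+T\|C\|){\cal V}$. As $\cal V$ is continuous, one may then take the first suitable term of a fixed dense sequence of pairs. Any other selection rule is allowed.

\emph{Correction phase, $T\le t<2T$.} We set
\begin{equation}\label{gain}
F(t)=\frac{e^{tA}d}{\|d\|}\,\frac{\nu(t)^\top}{|\nu(t)|}\qquad
\text{if }\ \nu(t)\ne0\ \text{ and }\ \int_T^t|\nu|\,d\tau<\|d\|,
\end{equation}
and $F(t)=0$ otherwise. Thus $\|F(t)\|\le1$, and the range of $F(t)$ lies in $H_s$.

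This closed loop has a unique solution. Indeed, let $\bar z^0$ solve~\eqref{obs} with zero gain. Then $\bar z=\bar z^0+\lambda(t)e^{tA}d$, where $\lambda=0$ if $t\le T$ or $d=0$. In the remaining case, $\lambda$ solves
$$
\|d\|\,\dot\lambda=|y-C\bar z^0-\lambda Ce^{tA}d|,\qquad\lambda(T)=0,
$$
until it reaches $1$, and is constant afterwards. The right-hand side is integrable in $t$ and uniformly Lipschitz in $\lambda$. Note that $\lambda$ is nondecreasing with values in $[0,1]$.

The observer runs the cycles with parameters $(2^n,T_n)$ on the intervals $[t_{n-1},t_n]$, $n\ge1$, where
\begin{equation}\label{times}
T_n=1+44M_0\Theta(2^{n+1}),\qquad t_0=0,\qquad t_n=t_{n-1}+2T_n,
\end{equation}
and $M_0$ is the constant of Lemma~\ref{l:spill} below.

\section{ESTIMATES OF THE TRAJECTORIES}\label{s:est}

Inequality~\eqref{theta} concerns a truncated system, whereas the output contains all modes. The next lemma removes this spillover.

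\begin{lemma}\label{l:spill}
There is an $M_0$, depending only on $\|C\|$, such that for $s\ge1$, $T>0$, $f\in L^1(0,T;H)$, every solution of $\dot z=Az+f$ in $H$ satisfies
$$
\int_0^T\|P_sz\|\,dt\le M_0\Theta(2s)\Big(\|z(0)\|+\int_0^T(\|f\|+|Cz|)\,dt\Big).
$$
\end{lemma}

\begin{proof}
Denote the last bracket by $\cal N$; then $\|z(0)\|,\|z(T)\|\le\cal N$. Extend $z$ by $(1+t)e^{tA}z(0)$ on $[-1,0]$, by $(T+1-t)e^{(t-T)A}z(T)$ on $[T,T+1]$, and by zero elsewhere. We obtain a solution of $\dot z=Az+f$ on $\R$, with an extended $f$, such that
\begin{equation}\label{ext}
\|f\|_1+\|Cz\|_1\le(3+2\|C\|){\cal N}.
\end{equation}
Fix an even $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Let $k$ be the even Schwartz function with $\int k(\tau)\cos\omega\tau\,d\tau=\psi(\omega)$, and let $k_s(\tau)=sk(s\tau)$. The operator $\Psi=\int k_s(\tau)e^{-\tau A}d\tau$ multiplies the $j$th mode by $\psi(\omega_j/s)$. Duhamel's formula gives $\|z(\cdot-\tau)-e^{-\tau A}z\|_1\le|\tau|\,\|f\|_1$. Therefore
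$$
\|k_s*z-\Psi z\|_1\le s^{-1}\|\tau k\|_1\|f\|_1 .
$$
Since $C(k_s*z)=k_s*Cz$ and $s\ge1$, it follows that
$$
\|C\Psi z\|_1\le\|k\|_1\|Cz\|_1+\|C\|\,\|\tau k\|_1\|f\|_1 .
$$
The function $\Psi z$ is absolutely continuous with values in $H_{2s}$, and $\frac d{dt}\Psi z-A\Psi z=\Psi f$. We apply~\eqref{theta} to it and use $\|\Psi\|\le1$, $\|P_sz\|\le\|\Psi z\|$, and~\eqref{ext}.
\end{proof}

\begin{lemma}\label{l:cycle}
Let $s\ge1$, $T>0$, and $T\ge44M_0\Theta(2s)$. In a cycle with parameters $(s,T)$,
\begin{align}
\|e(t)\|&\le3\big(\|e(0)\|+J(t)\big),\qquad0\le t\le2T,\label{c1}\\
\|e(2T)\|&\le\tfrac14\|e(0)\|+\|Q_se(0)\|+4J(2T).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Write $J=J(2T)$ and ${\cal N}=\|e(0)\|+J$. By construction,
\begin{equation}\label{frame}
e^{-tA}e(t)=q(t)-\lambda(t)d,\qquad q(t)=e(0)+\int_0^te^{-\tau A}w(\tau)\,d\tau,
\end{equation}
where $\|q(t)\|\le\cal N$ and $\|q(t)-q(t')\|\le J$.

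The pair $(e(0),w)$ generates the true error on $[0,T]$, and ${\cal V}(e(0),w)\le\cal N$. So the chosen pair has ${\cal V}\le2\cal N$. For the solution $e-\zeta$, the bracket in Lemma~\ref{l:spill} is at most the sum of these two values. Hence
$$
\Big\|d-\frac1T\int_0^TP_sq\,dt\Big\|\le\frac1T\int_0^T\|P_s(e-\zeta)\|\,dt\le\frac3{44}{\cal N}.
$$
It follows that $\|d\|\le2\cal N$ and that $\|P_sq(t)-d\|\le\Delta:=\frac3{44}{\cal N}+J$ on $[0,2T]$. Now~\eqref{frame} gives $\|e(t)\|\le3\cal N$. This proves~\eqref{c1}, because $e(t)$ does not change if $w,v$ are set to zero after the time $t$. Also,
\begin{equation}\label{seg}
\Big|\,\|P_se(t)\|-(1-\lambda(t))\|d\|\,\Big|\le\Delta,\qquad0\le t\le2T .
\end{equation}
If $d=0$ or $\lambda(2T)=1$, then $\|P_se(2T)\|\le\Delta$. Otherwise $\int_T^{2T}|\nu|<\|d\|\le2\cal N$. In this case we apply Lemma~\ref{l:spill} to~\eqref{err} on $[T,2T]$. The bracket does not exceed
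$$
\|e(T)\|+\int_T^{2T}\big(\|w\|+|v|+2|\nu|\big)\,dt\le5{\cal N},
$$
so $\|P_se(t')\|\le\frac5{44}\cal N$ for some $t'\in[T,2T]$. We use~\eqref{seg} at $t'$ and at $2T$, together with $\lambda(t')\le\lambda(2T)$. In all cases,
$$
\|P_se(2T)\|\le\tfrac5{44}{\cal N}+2\Delta=\tfrac14{\cal N}+2J .
$$
Adding $\|Q_se(2T)\|\le\|Q_se(0)\|+J$, we obtain~\eqref{c2}.
\end{proof}

\section{ASYMPTOTIC STABILITY AND THE OPTIMAL RATE}\label{s:stab}

\begin{lemma}\label{l:glue}
Let $0=t_0<t_1<\dots$ tend to infinity. Suppose that, for each $n\ge1$, the range of the gain in~\eqref{obs} lies in $H_{2^n}$ for $t<t_n$, and all solutions satisfy
\begin{align}
\|e(t)\|&\le5\big(\|e(t_{n-1})\|+J(t)\big),\qquad t_{n-1}\le t\le t_n,\label{g1}\\
\|e(t_n)\|&\le\tfrac14\|e(t_{n-1})\|+5\big(\|Q_{2^n}e(t_{n-1})\|+J(t_n)\big).\label{g2}
\end{align}
Then the error is asymptotically stable, and the observer is robust with $L=75$ and the rate
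\begin{equation}\label{rate}
\beta_*(t)=50\max\{1,\omega_1^{-1}\}\,2^{-n},\qquad t_n\le t<t_{n+1},\quad n\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $h_0=\|e(0)\|$ and $h_n=\|Q_{2^n}e(0)\|$ for $n\ge1$. The gain does not act on $Q_{2^n}e$ before $t_n$, so $\|Q_{2^n}e(t_{n-1})\|\le h_n+J(t_n)$. Induction in~\eqref{g2} gives $\|e(t_n)\|\le5\sum_{k=0}^n4^{k-n}h_k+14J(t_n)$. By~\eqref{g1},
$$
\|e(t)\|\le25\sum_{k=0}^n4^{k-n}h_k+75J(t),\qquad t_n\le t\le t_{n+1}.
$$
As $h_k\le\|e(0)\|$ and $h_k\to0$, asymptotic stability follows. If $e(0)\in D(A)$, then $h_k\le\max\{1,\omega_1^{-1}\}2^{-k}\|Ae(0)\|$, which gives~\eqref{rate}.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1} and~\ref{a2}, the observer of Section~\ref{s:des} has the following properties.
\begin{itemize}
\item[(a)] Its gain satisfies $\|F(t)\|\le1$, its error is asymptotically stable, and it is robust with the rate $\beta_*$ given by~\eqref{times} and~\eqref{rate}.
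\item[(b)] If any observer is robust with a regular rate $\beta$, then $\beta_*\lesssim\beta$.
\item[(c)] An exponent $p>0$ is attained by some robust observer if and only if $\Theta(s)=O(s^{1/p})$ as $s\to\infty$. In that case it is attained by this observer.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (a) follows from Lemmas~\ref{l:cycle} and~\ref{l:glue}.

(b) Let $a_n=\inf\{t\ge1:\beta(t)\le2^{-n-2}\}$. This sequence is nondecreasing and tends to infinity. Lemma~\ref{l:low} gives $\Theta(2^{n+1})\le2La_n$, whence
\begin{equation}\label{step}
t_n-t_{n-1}\lesssim a_n .
\end{equation}
Choose an integer $k\ge1$ with $\beta(2t)\ge2^{-k}\beta(t)$ for all $t$. If $1\le t<a_n$, then $\beta(2t)>2^{-n-k-2}$, so $a_{n+k}\ge2t$. Thus $a_{n+k}\ge2a_n$ for large $n$. Summing~\eqref{step}, we get $t_n\le Ma_n$ for some $M\ge1$. If $t\ge M$ and $t_n\le t<t_{n+1}$, then $1\le t/M<a_{n+1}$, and hence
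$$
2^{-n-3}<\beta(t/M)\lesssim\beta(t).
$$
For $t\le M$ the assertion is obvious.

(c) Necessity follows from Lemma~\ref{l:low} with $t$ a large multiple of $s^{1/p}$. Conversely, $\Theta(s)=O(s^{1/p})$ implies $t_{n+1}\lesssim2^{n/p}$, so $\beta_*(t)\lesssim(1+t)^{-p}$.
\end{proof}

Assertion (a) remains true if $\Theta$ is replaced in~\eqref{times} by any upper bound, such as that of Lemma~\ref{l:free}(a).

\section{LINEAR AND LIPSCHITZ OBSERVERS}\label{s:lin}

We now examine whether the dependence of the gain on the data is needed. We begin with a limitation of~\eqref{old}.

\begin{lemma}\label{l:old}
If the gain~\eqref{old} attains the exponent $p$, then $\sigma_\infty(s)=O(s^{1/(2p)})$.
\end{lemma}

\begin{proof}
Let $w=0$, $v=0$, $e(0)=\phi_j$, and $h=e-e^{tA}\phi_j$. Then
$$
\frac d{dt}\|h\|^2=-2\langle\Gamma(Ch+c_j\cos\omega_jt),Ch\rangle\le\tfrac12\|\Gamma\|\,|c_j|^2 .
$$
At $t=(2\|\Gamma\|\,|c_j|^2)^{-1}$ we get $\frac12\le\|e(t)\|\lesssim t^{-p}\omega_j$, that is, $|c_j|^{-2p}\lesssim\omega_j$.
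\end{proof}

A robust observer is called \emph{Lipschitz} if, for $u=0$ and $\bar z(0)=0$, the maps $y\mapsto\bar z(t)$ from $L^1(0,t;\R^r)$ to $H$ have a Lipschitz constant $L'$ independent of $t$. Every linear robust observer is Lipschitz, as is seen from~\eqref{rob} with $z=0$ and $y=v$.

\begin{assumption}\label{a3}
There is a $\delta\in(0,2\omega_1]$ such that $\omega_{j+1}-\omega_j\ge\delta$ for all $j$.
\end{assumption}

Under this assumption the converse of Lemma~\ref{l:old} is known; see~\cite{ZK24} for $r=1$ and the wavepacket criterion of~\cite{CPSST} for any $r$. The proofs below do not use it.

\begin{theorem}\label{linear}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{itemize}
\item[(a)] If a Lipschitz observer has rate $\beta$ and $\beta(t)\le1/(2s)$, then $\sigma_2(s)\le2\sqrt r\,L't$. So it can attain the exponent $p$ only if $\sigma_2(s)=O(s^{1/p})$.
\item[(b)] Let Assumption~\ref{a3} hold as well. There is a piecewise constant gain with $\|F(t)\|\le1$, independent of the data, for which~\eqref{obs} has asymptotically stable error and is robust with a rate $\beta_{\rm lin}$. This rate satisfies $\beta_{\rm lin}\lesssim\beta$ for every regular rate $\beta$ of a Lipschitz observer. The exponent $p$ is attained whenever $\sigma_2(s)=O(s^{1/p})$.
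\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $N\ge1$ be the number of frequencies $\omega_j\le s$. For $u=0$ and $\bar z(0)=0$, define
$$
\Phi:L^1(0,t;\R^r)\to\R^N,\qquad\Phi_j(y)=\langle\bar z(t),e^{tA}\phi_j\rangle .
$$
This map is $L'$-Lipschitz. Take independent standard Gaussian variables $X_1,\dots,X_N$ and the initial state $x=\sum X_j\phi_j/|c_j|$. Its undisturbed output is $y=\sum X_jy_j$, where $y_j(\tau)=|c_j|^{-1}c_j\cos\omega_j\tau$. By~\eqref{rob}, $\|\bar z(t)-e^{tA}x\|\le\|x\|/2$, so $\langle\bar z(t),e^{tA}x\rangle\ge\|x\|^2/2$. Taking expectations gives
\begin{equation}\label{gauss}
\tfrac12\sigma_2(s)^2\le\mathbb E\sum_{j=1}^N|c_j|^{-1}X_j\Phi_j(y).
\end{equation}
Let $\Pi$ be the averaging projection onto the step functions of a uniform partition of $[0,t]$. It has norm one in $L^1$. Let $\tilde\Phi$ be a mollification of $\Phi$ on the finite-dimensional range of $\Pi$; it is smooth and $L'$-Lipschitz. For a fine partition and a narrow mollifier, replacing $\Phi(y)$ by $\tilde\Phi(\Pi y)$ changes the right-hand side of~\eqref{gauss} arbitrarily little. Gaussian integration by parts gives
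$$
\mathbb E\sum_j|c_j|^{-1}X_j\tilde\Phi_j(\Pi y)=\sum_j|c_j|^{-1}({\cal L}y_j)_j,\qquad{\cal L}=\mathbb E\,\tilde\Phi'(\Pi y)\,\Pi .
$$
The linear map ${\cal L}:L^1\to\R^N$ has norm at most $L'$. It is therefore integration against an $N\times r$ matrix function of operator norm at most $L'$ a.e. The rows $\ell_j(\tau)$ of this matrix satisfy $\sum_j|\ell_j(\tau)|^2\le rL'^2$. As $|y_j(\tau)|\le1$, the last sum is at most
$$
\int_0^t\sum_j|c_j|^{-1}|\ell_j(\tau)|\,d\tau\le\sigma_2(s)\sqrt r\,L't .
$$
Together with~\eqref{gauss}, this proves (a).

(b) Fix $s$. Put $g_j=2c_j/|c_j|^2$ if $\omega_j\le s$ and $g_j=0$ otherwise, and let $Gy=\sum_j(g_j\cdot y)\phi_j$. Define $K$ by the following blocks, which map $(\xi_k,\eta_k)$ to $(\xi_j,\eta_j)$:
$$
K_{jk}=\frac{g_j\cdot c_k}2\left[\frac1{\omega_k-\omega_j}\begin{pmatrix}0&1\\-1&0\end{pmatrix}+\frac1{\omega_k+\omega_j}\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].
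$$
The first term is omitted for $j=k$. The ranges of $G$ and $K$ lie in $H_s$. We have $\|G\|\le2\sigma_2(s)$, and $\|K_{jk}\|\le|g_j||c_k|/\delta$ gives $\|K\|\lesssim\sigma_2(s)$. Multiplication of the blocks shows that
\begin{equation}\label{comm}
KA-AK+GC=P_s
\end{equation}
on finitely supported vectors, and hence on $D(A)$.

Let $1/\varepsilon=M(1+\sigma_2(s))$, where $M\ge3$ is independent of $s$ and so large that $\varepsilon\|K\|\le1/3$. Put
$$
S=I-\varepsilon K,\qquad F=\varepsilon S^{-1}G .
$$
Then $\|S\|\le4/3$, $\|S^{-1}-I\|\le1/2$, $\|F\|\le1$, $Q_sS=Q_s$, and $Q_sF=0$. By~\eqref{comm}, $S(A-FC)=AS-\varepsilon P_s$. For $e_0\in D(A)$, the function $x=Se^{t(A-FC)}e_0$ thus solves $\dot x=Ax-\varepsilon P_sS^{-1}x$. Consequently $\|Q_sx\|\equiv\|Q_se_0\|$ and
$$
\tfrac12\tfrac d{dt}\|P_sx\|^2\le-\varepsilon\|P_sx\|^2+\tfrac\varepsilon2\|x\|\,\|P_sx\|
\le-\tfrac\varepsilon2\|P_sx\|\big(\|P_sx\|-\|Q_se_0\|\big).
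$$
So $\|P_sx(t)\|\le e^{-\varepsilon t/2}\|x(0)\|+\|Q_se_0\|$. By density,
$$
\|e^{t(A-FC)}e_0\|\le2e^{-\varepsilon t/2}\|e_0\|+3\|Q_se_0\|,\qquad e_0\in H .
$$
We use this gain with $s=2^n$ on an interval $[t_{n-1},t_n)$ of length $5/\varepsilon$. Since $2e^{-5/2}<1/4$, Duhamel's formula gives~\eqref{g1} and~\eqref{g2}. Lemma~\ref{l:glue} applies with
\begin{equation}\label{lintimes}
t_n-t_{n-1}=5M\big(1+\sigma_2(2^n)\big).
\end{equation}
By (a), these times satisfy~\eqref{step} for every regular rate of a Lipschitz observer. The remaining assertions follow as in the proof of Theorem~\ref{main}(b),(c).
\end{proof}

For the spectrum of a string, nonlinear observers bring no improvement.

\begin{corollary}\label{string}
If $r=1$, $\omega_j=j$, and all $c_j\ne0$, then $\beta_{\rm lin}\lesssim\beta$ for every regular rate $\beta$ of any robust observer.
\end{corollary}

\begin{proof}
For an integer $N\ge1$, let $x=\sum_{j<2N}(1-\frac j{2N})\phi_j/c_j$. Then $\|x\|\ge\sigma_2(N)/2$, and $1+2Ce^{tA}x$ is a Fej\'er kernel, which is nonnegative with mean one. So the mean of $|Ce^{tA}x|$ is at most one, and Lemma~\ref{l:free}(b) gives $\sigma_2(N)\le2\Theta(2N)$. By Lemma~\ref{l:low}, the times~\eqref{lintimes} satisfy~\eqref{step}.
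\end{proof}

\section{FLEXIBLE BEAM MODELS}\label{s:beam}

For beams the situation is different, because their frequencies have few additive coincidences. Put
$$
R(s)=\max_{n\in\mathbb Z}\#\{(j,k):\ \omega_j,\omega_k\le s,\ \ n\le\omega_j+\omega_k<n+1\}.
$$

\begin{lemma}\label{l:add}
Under Assumptions~\ref{a1}--\ref{a3}, $\Theta(s)\lesssim R(s)^{1/2}\sigma_\infty(s)$.
\end{lemma}

\begin{proof}
We use Ingham's inequalities~\cite{I36}. If real numbers $\lambda_n$ are at mutual distance at least $\delta'>0$, then $\int_0^T|\sum b_ne^{i\lambda_nt}|^2dt\lesssim\sum|b_n|^2$. The reverse inequality holds for $T>2\pi/\delta'$. The constants depend only on $T$ and $\delta'$.

Fix $T>2\pi/\delta$ and a nonzero $x\in H_s$. By~\eqref{free}, $y=Ce^{tA}x$ is the real part of $Y=\sum b_je^{i\omega_jt}$, where $b_j=(\xi_j-i\eta_j)c_j$. Put $b=(\sum|b_j|^2)^{1/2}$, so that $b\ge\|x\|/\sigma_\infty(s)$. The numbers $\pm\omega_j$ are $\delta$-separated, and hence $\int_0^T|y|^2\gtrsim b^2$.

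The square of a component of $Y$ is an exponential sum with frequencies $\omega_j+\omega_k$. Sort the pairs $(j,k)$ by the parity of the integer part of $\omega_j+\omega_k$, and number them within each unit interval. This splits them into at most $2R(s)$ families with $1$-separated frequencies. Ingham's upper bound and the Cauchy--Schwarz inequality give $\int_0^T|y|^4\lesssim R(s)b^4$. By H\"older's inequality,
$$
\int_0^T|y|\ge\Big(\int_0^T|y|^2\Big)^{3/2}\Big(\int_0^T|y|^4\Big)^{-1/2}\gtrsim\frac{\|x\|}{R(s)^{1/2}\sigma_\infty(s)} .
$$
It remains to apply Lemma~\ref{l:free}(a).
\end{proof}

\begin{theorem}\label{beam}
Let the frequencies be distinct, with $\omega_j=a(j+b)^2+O(1)$ for some $a>0$ and rational $b$, and let all $c_j\ne0$. Put $p_*=\sup\{p>0:\sigma_\infty(s)=O(s^{1/p})\}$, where $\sup\emptyset=0$. Then the observer of Theorem~\ref{main} attains every exponent $p<p_*$. No robust observer attains an exponent above $p_*$, and the gain~\eqref{old} attains none above $p_*/2$.
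\end{theorem}

\begin{proof}
Assumptions~\ref{a1}--\ref{a3} hold. Write $b=b_1/b_2$ with integers $b_1,b_2$. When $\omega_j+\omega_k\le2s$ lies in a given unit interval, the integer $(b_2j+b_1)^2+(b_2k+b_1)^2$ takes one of a bounded number of values, each of size $O(s)$. A positive integer $n$ has $O(n^\epsilon)$ representations as a sum of two squares, for every $\epsilon>0$~\cite[Theorem~338]{HW}. So $R(s)=O(s^\epsilon)$. By Lemmas~\ref{l:free} and~\ref{l:add},
$$
\sigma_\infty(s)\le\Theta(s)=O\big(s^\epsilon\sigma_\infty(s)\big)\qquad\text{for every }\epsilon>0 .
$$
Theorem~\ref{main}(c) and Lemma~\ref{l:old} complete the proof.
\end{proof}

The frequency condition holds, for example, for uniform hinged and cantilever beams. If in addition $|c_j|\asymp j^{-\alpha}$ with $\alpha>1/2$, then $\sigma_\infty(s)\asymp s^{\alpha/2}$ and $\sigma_2(s)\asymp s^{(2\alpha+1)/4}$ for large $s$. The suprema of the attainable exponents are then as follows.
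\begin{center}
\begin{tabular}{l|c|c}
 & general $\alpha$ & $\alpha=1$\\ \hline
gain~\eqref{old} (attained by \cite{ZK24,CPSST}) & $1/\alpha$ & $1$\\
linear or Lipschitz robust observers (attained) & $4/(2\alpha+1)$ & $4/3$\\
all robust observers & $2/\alpha$ & $2$
\end{tabular}
\end{center}
The three values are strictly increasing. The last column covers the example $\omega_j=j^2$, $c_j=1/j$ of~\cite{ZK24}.

Finally, consider the hinged beam with a mass-spring system from~\cite{ZK22}. We scale its length to one and denote the attachment point by $\theta\in(0,1)$. The frequencies and the modes $W\in C^2[0,1]$ are defined by the positive self-adjoint problem
\begin{equation}\label{spec}
\begin{gathered}
W''''=\mu^4W\quad(x\ne\theta),\qquad W=W''=0\quad(x=0,1),\qquad\mu^4=\rho\omega^2/EI,\\
W'''(\theta+0)-W'''(\theta-0)=hW(\theta),\qquad h=(m\omega^2-\varkappa)/EI,
\end{gathered}
\end{equation}
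with positive constants $\rho,EI,m,\varkappa$. We take the displacement of the mass as the only output. Then
$$
r=1,\qquad c_j=\frac{W_j(\theta)}{\omega_j\|W_j\|},\qquad\|W\|^2=\rho\int_0^1W^2dx+mW(\theta)^2 .
$$

\begin{lemma}\label{l:mass}
If $\theta$ is irrational, then Assumptions~\ref{a1}--\ref{a3} hold. Apart from finitely many, the modes can be labelled by the large integers $n$ so that $\omega\asymp n^2$ and $|c|\asymp n^{-3}|\sin\pi n\theta|$.
\end{lemma}

\begin{proof}
A mode with $W(\theta)=0$ has no jump, so it is a multiple of some $\sin\pi nx$. This is impossible for irrational $\theta$. Hence the frequencies are simple, $c_j\ne0$, and we may take $W(\theta)=1$.

Let $\mu$ be large, so that $h\asymp\mu^4$. Then $\sin\mu\ne0$, since otherwise integration of~\eqref{spec} against $\sin\mu x$ would give $h\sin\mu\theta=0$. With $a=\mu\theta$ and $b=\mu(1-\theta)$, Green's function gives
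\begin{equation}\label{green}
W(x)=\frac h{2\mu^3}\left(\frac{\sin b}{\sin\mu}\sin\mu x-\frac{\sinh b}{\sinh\mu}\sinh\mu x\right),\qquad0\le x\le\theta .
\end{equation}
On $[\theta,1]$, one replaces $x$ by $1-x$ and $b$ by $a$. The condition $W(\theta)=1$ becomes $f(\mu)=0$, where
$$
f(\mu)=k(\mu)\sin\mu-2\sin a\sin b,\qquad k(\mu)=\frac{2\sinh a\sinh b}{\sinh\mu}+\frac{4\mu^3}h .
$$
Here $k\to1$ and $k'\to0$ as $\mu\to\infty$. As $|f(\pi n)|=2\sin^2\pi n\theta\ne0$, every large zero of $f$ gives a mode.

Write $\mu=\pi n-\psi$ with $-\pi/4\le\psi\le3\pi/4$. Then
$$
(-1)^nf=\cos\psi-k\sin\psi-(-1)^n\cos\big((2\theta-1)\mu\big).
$$
Fix $\epsilon\in(0,\pi/8)$ with $\cos\epsilon-\sin\epsilon>|2\theta-1|$. For large $n$, this expression is positive if $\psi\le-\epsilon$ and negative if $\psi\ge\pi/2+\epsilon$. In between, its $\psi$-derivative lies between two negative constants. So there is exactly one zero $\psi_n$, and the mean value theorem gives $|\psi_n|\asymp\sin^2\pi n\theta$. Consecutive zeros $\mu$ differ by at least $\pi/4$. This yields Assumption~\ref{a3} and $\omega\asymp n^2$.

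At such a zero, $|\sin a\sin b|\asymp|\sin\mu|\asymp\sin^2\pi n\theta$. Moreover, $\cot a+\cot b=2/k$ is bounded, so $|\sin a|\asymp|\sin b|\asymp|\sin\pi n\theta|$. The trigonometric terms inside the parentheses of~\eqref{green} therefore have amplitudes of order $|\sin\pi n\theta|^{-1}$, while the hyperbolic terms have $L^2$ norm $O(n^{-1/2})$. Thus $\|W\|\asymp n/|\sin\pi n\theta|$, which gives the order of $c$.
\end{proof}

\begin{theorem}\label{mass}
For the beam~\eqref{spec} with irrational $\theta$ and the above output, the following are equivalent for $p>0$:
\begin{itemize}
\item[(i)] some robust observer attains the exponent $p$;
\item[(ii)] the linear observer of Theorem~\ref{linear} attains the exponent $p$;
\item[(iii)] $\inf_{n\ge1}n^{2/p-3}|\sin\pi n\theta|>0$.
\end{itemize}
The gain~\eqref{old} can attain the exponent $p/2$ only if these conditions hold.
\end{theorem}

\begin{proof}
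By Lemma~\ref{l:mass}, condition (iii) means that $\sigma_\infty(s)=O(s^{1/p})$. So (i) implies (iii) by Theorem~\ref{main}(c) and Lemma~\ref{l:free}(b), and the last assertion follows from Lemma~\ref{l:old}. Clearly (ii) implies (i).

Assume (iii). Then $2/p>3$, and the points $n\theta$, $0\le n\le N$, are at mutual distance $\gtrsim N^{3-2/p}$ modulo one. Hence $\sum_{n=1}^N\sin^{-2}\pi n\theta\lesssim N^{4/p-6}$. With $N\asymp s^{1/2}$, Lemma~\ref{l:mass} gives $\sigma_2(s)^2\lesssim N^{4/p}\asymp s^{2/p}$. Theorem~\ref{linear}(b) yields (ii).
\end{proof}

If $\theta$ is badly approximable, for example a quadratic irrational, then (iii) holds exactly for $p\le1/2$. The best power rate is then $t^{-1/2}$, while the gain~\eqref{old} attains no exponent above $1/4$.

\section{CONCLUSIONS}

For the systems of~\cite{ZK22}, we have constructed an observer of Luenberger form whose bounded gain matches every regular rate of every robust observer. Whether a linear observer can do equally well depends on the arithmetic of the spectrum and on the sensor. It can for a string with one output and, in the power scale, for the beam of Theorem~\ref{mass}. It cannot for the beams of Theorem~\ref{beam} with $|c_j|\asymp j^{-\alpha}$.

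Optimality refers to the disturbance model~\eqref{rob} and to bounded output operators; other noise norms may lead to other rates. The nonlinear observer requires one approximate convex minimization per cycle. Theorem~\ref{beam} does not decide whether the endpoint $p_*$ is attained. For $\omega_j=j^2$, this question is related to Rudin's problem on trigonometric sums over the squares~\cite{R60}.

\end{document}
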